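# Finding the Hankel selection in stochastic LPV identification: algorithm and hardness results for white-noise scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance realization algorithms for stochastic *Linear Parameter-Varying State-Space Affine* (LPV-SSA) representations use a selection of $n$ rows and $n$ columns of a Hankel matrix. So far this selection had to be known in advance or found by exhaustive search. We study the cost of finding it from one trajectory. The scheduling is i.i.d. with a fixed and known law, the input and noise are i.i.d. and independent of it, and the system is stable in the eighth moment.

Suppose that no nonconstant vector-valued affine function of the scheduling has constant length. Then we find a selection whose smallest singular value is within a factor $5n^2$ of the best one. The time is polynomial in the size and stability parameters, and in the inverse of a given lower bound on that best value. If instead a linear combination of the scheduling variables is two-valued, as in switched systems, no such algorithm exists unless sparse noisy parities can be learned in polynomial time. For independent scheduling variables these two cases are exhaustive. Finally, for every sub-Gaussian law, no identification algorithm is polynomial regardless of the conditioning, unless noisy parities can be learned in polynomial time. Both lower bounds concern efficiently samplable laws.

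**Keywords:** Linear Parameter-Varying systems, stochastic realization, computational complexity.

## 1. Introduction

Subspace methods for LPV state-space models regress on products of past scheduling values. The number of these products is exponential in the horizon (van Wingerden and Verhaegen, 2009; Cox and Tóth, 2021). Recent finite-sample results for partially observed bilinear systems use regressions of the same size (Sattar et al., 2025, 2026).

Realization theory suggests a way out. A model of order $n$ can be computed from a nonsingular $n\times n$ submatrix of the Hankel matrix and its shifts (Cox et al., 2018). Mejari and Petreczky (2019) used this to obtain a consistent identification algorithm for stochastic LPV-SSA representations with inputs and white-noise scheduling. As they point out, the *selection* of rows and columns has to come from prior knowledge or from exhaustive search. The later algorithm of Rouphael et al. (2024) also takes the selection as an input. So does the finite-sample analysis of Rácz et al. (2025), who note that the search is exponential in $n$. These works leave open whether the curse of dimensionality has been removed or only moved into the search.

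In this paper we show that the answer depends on the geometry of the scheduling law. We fix that law, assume that input and noise are i.i.d. and independent of the scheduling, and assume stability in the eighth moment. Let $\kappa$ bound the dimensions, gains and time constant of the system. Let $\gamma$ be a known lower bound on the smallest singular value of the best selection.

1. Call a law *ellipsoidal* if some nonconstant vector-valued affine function of the scheduling has constant length. For every other law, nearly optimal selections for both the deterministic and the stochastic part are found in time polynomial in $\kappa/\gamma$ (Theorem 1). This covers uniform and Gaussian scheduling, and polynomial basis functions of such variables.
2. If a linear combination of the scheduling variables is two-valued, this is impossible under the sparse noisy parity assumption (Theorem 2). For independent scheduling variables, the first two results form a dichotomy (Corollary 1).
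3. For every sub-Gaussian law, identification in time polynomial in $\kappa$ and the inverse accuracy alone is impossible under the noisy parity assumption (Theorem 3). One input, one output and one scheduling variable suffice. Thus the dependence on $\gamma$ in Theorem 1 cannot be dropped.

The lower bounds require that the law can be sampled efficiently.

Outside system identification, the closest work is that of Andoni et al. (2014). They learn sparse polynomials of uniform or Gaussian variables by correlating the *squared* response with orthogonal polynomials, and they contrast this with the Boolean case. We borrow the idea of squaring. The output of an LPV system, however, has in general neither few terms nor bounded degree. Moreover, a general law need not admit correlations that isolate its coefficients. Lemmas 2 and 4 deal with these two obstacles.

Large Fourier coefficients and automata can also be learned from chosen queries (Kushilevitz and Mansour, 1993; Beimel et al., 2000; Golowich et al., 2025). A passive trajectory offers no such queries.

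Embedding parities in finite-state models is a classical source of hardness (Kearns et al., 1994; Mossel and Roch, 2006). Daniely and Vardi (2021) transfer Boolean hardness to Gaussian inputs by suppressing the output near decision boundaries, an idea we also use. Three further requirements arise here. The matrices must be affine in the scheduling, all overlapping windows of one trajectory must be simulated, and in Theorem 2 a well-conditioned selection must exist.

Section 2 formulates the problems, and Section 3 gives the properties of selections and scheduling laws that we need. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 an example. The proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean or spectral norm and $|\cdot|_F$ for the Frobenius norm. For a random $X$, let $\|X\|_p=(E|X|^p)^{1/p}$. Let $\Sigma=\{1,\dots,n_\mu\}$ with $n_\mu\ge2$. The sets of words and of nonempty words over $\Sigma$ are $\Sigma^*$ and $\Sigma^+$. The empty word is $\epsilon$, and $|w|$ is the length of $w$. For $w=\sigma_1\cdots\sigma_h$ and a process $\xi$,
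$$A_w=A_{\sigma_h}\cdots A_{\sigma_1},\qquad \mu_w(t)=\mu_{\sigma_1}(t-h+1)\cdots\mu_{\sigma_h}(t),\qquad z^\xi_w(t)=\xi(t-h)\mu_w(t-1).$$
Empty products are identities. Constants and the degrees of polynomial bounds may depend on the scheduling law.

## 2. Problem formulation

Consider the LPV-SSA representation
$$x(t+1)=\sum_{\sigma\in\Sigma}\big(A_\sigma x(t)+B_\sigma u(t)+K_\sigma v(t)\big)\mu_\sigma(t),\qquad y(t)=Cx(t)+Du(t)+v(t),\tag{1}$$
and write $A(\mu)=\sum_\sigma\mu_\sigma A_\sigma$.

**Assumption 1 (White-noise scheduling).** The vectors $\mu(t)$ are i.i.d. with a fixed and known law $\nu$. They have finite eighth moments, $\mu_1\equiv1$, and $E[\mu\mu^T]=I$.

The last condition is a normalization. It sets the constants $p_\sigma$ of Mejari and Petreczky (2019) to one.

**Definition 1.** For an integer $\kappa\ge2$, the class $\mathcal C(\kappa)$ consists of the representations (1) with the following properties.

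1. The process $(u,v)$ is i.i.d., has zero mean and is independent of $\mu$. Moreover $E[uu^T]=I$ and $E[vu^T]=0$.
2. The dimensions $n_x,n_u,n_y$ and the norms $|B_\sigma|,|K_\sigma|,|C|,|D|,\|u(t)\|_8,\|v(t)\|_8$ are at most $\kappa$.
3. For all $h\ge1$, $\ \|A(\mu(h))\cdots A(\mu(1))\|_8\le\kappa e^{-h/\kappa}$.

Property 3 holds for some $\kappa$ if the system is uniformly exponentially stable on the support of $\nu$. We observe the stationary solution of (1). Its output is $y=y^d+y^s$, where $y^d$ is obtained by setting $v=0$ and $y^s$ by setting $u=0$. Define
$$\Psi^d(w)=E[y(t)z_w^u(t)^T],\qquad \Psi^s(w)=E[y^s(t)z_w^{y^s}(t)^T],\qquad w\in\Sigma^*.$$
Both are *sub-Markov functions*, meaning that $\Psi(\sigma s)=CA_sG_\sigma$ for $\sigma\in\Sigma$ and $s\in\Sigma^*$. For $\Psi^d$ we have $G_\sigma=B_\sigma$. For $\Psi^s$ we have $G_\sigma=A_\sigma P^sC^T+K_\sigma E[vv^T]$, where $P^s$ is the covariance of the state when $u=0$.

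The Hankel matrix of $\Psi$ has rows $(s,i)$ with $s\in\Sigma^*$, columns $(r,j)$ with $r\in\Sigma^+$, and entries $\Psi(rs)_{ij}$. Its rank $n(\Psi)\le n_x$ is the minimal dimension of a realization of $\Psi$ (Petreczky et al., 2017).

**Definition 2 (Selection and margin).** A *selection* $(\alpha,\beta)$ consists of $n(\Psi)$ rows with $|s|\le\kappa$ and $n(\Psi)$ columns with $|r|\le\kappa+1$. Its *margin* is the smallest singular value of the corresponding submatrix $H_{\alpha,\beta}$. The largest margin of a selection is denoted by $\gamma(\Psi)$.

These include the selections of Mejari and Petreczky (2019), for which the length bound is $n(\Psi)$ instead of $\kappa$. One of the latter is always nonsingular (Rouphael et al., 2024, Lemma 3), so $\gamma(\Psi)>0$. If $n(\Psi)=0$, we put $\gamma(\Psi)=\infty$, and statements about margins are void.

An *$\varepsilon$-model* of $\Psi$ is a deterministic LPV-SSA representation whose sub-Markov function $\hat\Psi$ satisfies
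$$\sum_{w\in\Sigma^*}|\hat\Psi(w)-\Psi(w)|_F^2\le\varepsilon^2.$$
For $\Psi^d$, the left-hand side is the mean-square error in simulating $y^d$.

In both problems below, the data are one finite trajectory of $(y,u,\mu)$ from a system in $\mathcal C(\kappa)$. The number $\kappa$ is given, and failure is allowed with probability $\delta$.

**Problem 1 (Selection).** Given $0<\gamma\le\min\{1,\gamma(\Psi^d),\gamma(\Psi^s)\}$, find selections for $\Psi^d$ and $\Psi^s$ with margins at least $1/\mathrm{poly}(\kappa/\gamma)$.

**Problem 2 (Identification).** Given $\varepsilon\in(0,1)$, find $\varepsilon$-models of $\Psi^d$ and $\Psi^s$.

Running time counts arithmetic operations and includes reading the data.

Mejari and Petreczky (2019) complete their algorithm with a Riccati recursion, which computes the innovation gain from a realization of $\Psi^s$. That step involves no selection, and we do not analyse its finite-sample error.

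## 3. Properties of selections and scheduling laws

For a nonsingular selection, let $H_w$ be the matrix with entries $\Psi(rws)_{ij}$, where $(s,i)\in\alpha$ and $(r,j)\in\beta$. The basis reduced Ho–Kalman algorithm of Cox et al. (2018) computes
$$\bar A_\sigma=H_\epsilon^{-1}H_\sigma,\quad \bar G_\sigma=H_\epsilon^{-1}[\Psi(\sigma s)_{i,\cdot}]_{(s,i)\in\alpha},\quad \bar C=[\Psi(r)_{\cdot,j}]_{(r,j)\in\beta},\quad \bar D=\Psi(\epsilon).\tag{2}$$
Once good selections are known, this is efficient for every law.

**Lemma 1 (A good selection suffices).** *Let Assumption 1 hold, and let the system belong to $\mathcal C(\kappa)$. Given selections for $\Psi^d$ and $\Psi^s$ with margins at least $\gamma\in(0,1]$, Problem 2 can be solved in time polynomial in $\kappa,1/\gamma,1/\varepsilon,1/\delta$. The models are mean-square stable and have dimensions $n(\Psi^d)$ and $n(\Psi^s)$.*

The search for a selection uses the following property of the law.

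**Definition 3.** The law $\nu$ is *ellipsoidal* if there is a matrix $G$ such that $|G\mu(t)|=1$ almost surely and $G\mu(t)$ is not almost surely constant.

Suppose that the $\mu_\sigma$ are polynomials in a random vector with a density. Then $\nu$ is not ellipsoidal, because a sum of squares of real polynomials is constant only if each of them is. A law for which some linear combination of the $\mu_\sigma$ takes exactly two values is ellipsoidal, since an affine change makes those values $\pm1$.

Let $\Pi=\operatorname{diag}(0,1,\dots,1)\in\mathbb R^{n_\mu\times n_\mu}$.

**Lemma 2 (Test functions).** *If $\nu$ is not ellipsoidal, there are an integer $a\ge1$ and polynomials $q_0=1,q_1,q_2,\dots$ of degree at most two such that*
$$E[q_m(\mu)]=2^{-m},\qquad E[q_m(\mu)\mu\mu^T]\succeq\Pi,\qquad \|q_m(\mu)\|_4\le2^{am}.\tag{3}$$

Weighting the output power by $q_m(\mu(t-j))$ multiplies it by $2^{-m}$ if the output does not depend on $\mu(t-j)$. The result is never smaller than the power of the terms which contain a nonconstant coordinate of $\mu(t-j)$.

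## 4. Selection algorithm

In this section, Assumption 1 holds, $\nu$ is not ellipsoidal, and the system belongs to $\mathcal C(\kappa)$. No $|\mu_\sigma|$ with $\sigma\ge2$ is then constant, so
$$\vartheta=\max_{\sigma\ge2}\|\mu_\sigma\|_{4/3}<1.$$
Set
$$Y=5n_\mu\kappa^5\max_\sigma\|\mu_\sigma\|_8,\qquad \ell=2\kappa+1,\qquad \theta=\frac\gamma\kappa,\qquad \tau=\frac{\theta^2}{Y^2},$$
$$d=\left\lceil\frac{\log(Y^2/\theta)}{\log(1/\vartheta)}\right\rceil,\qquad b=d+2+\lceil\log_2(Y^2/\tau)\rceil.$$
Both $d$ and $b$ are $O(\log(\kappa/\gamma))$.

For a vector $\mathbf m=(m_1,\dots,m_\ell)$ of nonnegative integers, define the weighted power
$$P(\mathbf m)=E\Big[|y(t)|^2\prod_{j=1}^\ell q_{m_j}(\mu(t-j))\Big].$$
The *score* of a set of lags $U\subseteq\{1,\dots,\ell\}$ is
$$\Phi(U)=\min\Big\{P(\mathbf m):\ m_j=0\text{ for }j\notin U,\ \ \sum_jm_j\le b\Big\}.\tag{4}$$
The score cannot increase when $U$ grows. For $|U|\le d$, the minimum has at most $2^{b+d}$ terms.

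The *lag set* of $w=\sigma_1\cdots\sigma_h$ is $U(w)=\{h+1-i:\sigma_i\ne1\}$.

**Lemma 3 (Large covariances have large scores).** *Let $|w|\le\ell$. If an entry of $\Psi^d(w)$ or of $\Psi^s(w)$ has modulus at least $\theta$, then $|U(w)|\le d$ and $\Phi(U(w))\ge\tau$.*

There can be superpolynomially many sets of $d$ lags. The main step is that only polynomially many of them have a large score.

**Lemma 4 (Large scores are rare).** *At most $2^{(4a+6)b}$ sets $U$ satisfy $|U|\le d$ and $\Phi(U)\ge\tau/2$.*

These sets can therefore be explored level by level, as in the search for frequent item sets (Agrawal and Srikant, 1994).

We also use a result of Awerbuch and Kleinberg (2008). Given finitely many vectors spanning an $n$-dimensional space, one can find in polynomial time $n$ of them such that each of the others is a linear combination of these with coefficients in $[-2,2]$. We call such $n$ vectors a *spanner*.

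---

**Algorithm 1.** Selection and identification from observed data.

**Input:** a trajectory of $(y,u,\mu)$, and $\kappa,\gamma$.

1. Keep the empty set. For each kept set of size less than $d$, test every extension by one lag. Keep the extension if its score, computed from time averages, is at least $3\tau/4$. Abort if more than $2^{(4a+6)b}$ nonempty sets are kept.
2. List all words of length at most $\ell$ whose lag set was kept. Their suffixes of length at most $\kappa$ give the candidate rows. Their nonempty prefixes of length at most $\kappa+1$ give the candidate columns.
3. Estimate the Hankel submatrix of $\Psi^d$ on these rows and columns. Let $n$ be the number of its singular values above $\gamma/2$, and let $\tilde H$ be its best approximation of rank $n$.
4. Choose a spanner $\alpha$ of the rows of $\tilde H$ and a spanner $\beta$ of its columns. Apply (2) to the estimated covariances.
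5. Repeat steps 3 and 4 for $\Psi^s$. Estimate its values by inserting time averages and the model of $\Psi^d$ into
$$\Psi^s(w)=E[y(t)z_w^y(t)^T]-\sum_{r\in\Sigma^*}\Psi^d(rw)\Psi^d(r)^T.\tag{5}$$

**Output:** the two orders, the two selections and the two models.

---

**Theorem 1 (Selection in polynomial time).** *Let $\nu$ satisfy Assumption 1 and not be ellipsoidal. Let the system belong to $\mathcal C(\kappa)$, and let $0<\gamma\le\min\{1,\gamma(\Psi^d),\gamma(\Psi^s)\}$. With trajectory length and running time polynomial in $\kappa,1/\gamma,1/\varepsilon,1/\delta$, and with probability at least $1-\delta$, Algorithm 1 returns for each $\Psi\in\{\Psi^d,\Psi^s\}$:*

1. *the order $n(\Psi)$;*
2. *a selection with margin at least $\gamma(\Psi)/(5n(\Psi)^2)$;*
3. *a mean-square stable $\varepsilon$-model of dimension $n(\Psi)$.*

Together with Lemma 1, this says that prior knowledge of the selection is not needed for polynomial-time identification under such laws.

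## 5. Lower bounds

For $S\subseteq\{1,\dots,k\}$ and $x\in\{\pm1\}^k$, put $\chi_S(x)=\prod_{i\in S}x_i$. A *noisy parity sample* is a pair $(x,\chi_S(x)\eta)$, where $x$ is uniform and $\eta$ is an independent sign with $\Pr(\eta=-1)=1/4$.

**Assumption 2 (Hardness of noisy parity).**

(a) No randomized algorithm running in time $\mathrm{poly}(k)$ recovers every $S$ from independent samples with probability at least $1/2$, for all large $k$.

(b) The same holds when $S$ is promised to have at most $\log_2k$ elements.

Part (a) is the usual learning parity with noise assumption (Blum et al., 1993, 2003). Part (b) is its stronger sparse version; see Valiant (2015) for algorithms of complexity $k^{\Theta(|S|)}$.

In this section $\nu$ satisfies Assumption 1 and can be sampled in polynomial time. Algorithms are randomized and work with polynomially many digits.

**Theorem 2 (Two-valued scheduling).** *Suppose that a linear combination of the $\mu_\sigma(t)$ takes exactly two values, and let Assumption 2(b) hold. Then no algorithm solves Problem 1 on $\mathcal C(\kappa)$ in time polynomial in $\kappa,1/\gamma,1/\delta$. Even given $\gamma$ as in Problem 1, no algorithm solves Problem 2 in time polynomial in $\kappa,1/\gamma,1/\varepsilon,1/\delta$.*

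*If $n_\mu=2$ and $\mu_2$ is uniform on $\{\pm1\}$, Assumption 2(a) suffices.*

The theorem applies to i.i.d. switched systems with any fixed number of at least two modes, because the indicator of a mode is two-valued.

**Corollary 1 (Dichotomy).** *Let $\mu_2,\dots,\mu_{n_\mu}$ be independent, and let Assumption 2(b) hold. Then Problem 1 can be solved in time polynomial in $\kappa,1/\gamma,1/\delta$ if and only if each of these variables takes at least three values.*

The last result needs no geometric condition on the law.

**Theorem 3 (The margin cannot be dispensed with).** *Suppose that $\mu_2(t)$ is sub-Gaussian, and let Assumption 2(a) hold. Then no algorithm solves Problem 2 on $\mathcal C(\kappa)$ in time polynomial in $\kappa,1/\varepsilon,1/\delta$.*

In both theorems the hard systems have one input, one output and $K_\sigma=0$, and $u,v$ are independent standard Gaussian sequences. It is already hard to find an $\varepsilon$-model of $\Psi^d$, of any dimension, with probability $2/3$.

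## 6. Example

Let $\mu=(1,\zeta)^T$, where $\zeta$ takes at least three values, and put
$$h(\zeta)=\frac{\zeta^2-1-\zeta E\zeta^3}{E\zeta^4-1-(E\zeta^3)^2}.\tag{6}$$
The denominator is the second moment of the numerator, so it is positive. We have $Eh=E[h\zeta]=0$ and $E[h\zeta^2]=1$. Hence $q_m=2^{-m}+h$ satisfies (3) for $m\ge1$. For the uniform scheduling used by Mejari and Petreczky (2019), scaled to unit variance, $h=\frac54(\zeta^2-1)$.

Consider the shift register
$$y(t)=u(t-n)\prod_{j\in S}\zeta(t-j)+v(t),\qquad S\subseteq\{1,\dots,n\},\quad |S|\le\log_2n,$$
with independent standard Gaussian $u$ and $v$. It belongs to $\mathcal C(\mathrm{poly}(n))$. The function $\Psi^d$ is nonzero on a single word. The only nonsingular selection consists of the suffixes and prefixes obtained by cutting that word, and its margin is one.

There are $n^{\Theta(\log n)}$ candidates for $S$. Yet $E[y(t)^2h(\zeta(t-j))]$ equals one for $j\in S$ and zero otherwise, so $n$ correlations reveal the selection. If $\zeta$ is replaced by a random sign, $y(t)^2$ becomes independent of the scheduling.

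## 7. Conclusion

For non-ellipsoidal white scheduling and systems in $\mathcal C(\kappa)$, the Hankel selection can be computed from the data at a cost polynomial in $\kappa/\gamma$. Under noisy parity assumptions, this fails for two-valued scheduling, and no samplable sub-Gaussian white scheduling makes all systems in $\mathcal C(\kappa)$ efficiently identifiable. We have not tried to optimize the degrees of the polynomials. Problem 1 remains open for ellipsoidal laws without a two-valued linear combination, such as the uniform law on a sphere.

## Appendix A. Proofs

Auxiliary symbols are local to each subsection.

### A.1 Moments and time averages

Iterating (1) gives
$$y(t)=Du(t)+v(t)+\sum_{h\ge1}CA(\mu(t-1))\cdots A(\mu(t-h+1))\sum_\sigma\big(B_\sigma u(t-h)+K_\sigma v(t-h)\big)\mu_\sigma(t-h).\tag{7}$$
By independence, the term with index $h$ has $L^8$ norm at most $2n_\mu\kappa^4e^{-(h-1)/\kappa}\max_\sigma\|\mu_\sigma\|_8$. Take $Y$ as in Section 4; its definition makes sense for every law. Then $y,y^d,y^s$ and the partial sums of (7) have $L^8$ norm at most $Y$. The sum of the terms with $h>m$ has norm at most $Ye^{-m/\kappa}$.

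The coordinates of the variables $z_w^u(t)$ are orthonormal, and they are orthogonal to those of all $z_{w'}^v(t)$. Also
$$z_w^{y^d}(t)=\sum_r\Psi^d(r)z_{rw}^u(t),$$
and $z_w^{y^s}(t)$ has a similar expansion in the $z_{rw}^v(t)$. This proves (5). It also gives
$$\Psi(w)=E[y(t)\xi(t-|w|)^T\mu_w(t-1)],\tag{8}$$
with $\xi=u$ for $\Psi^d$ and $\xi=y^s$ for $\Psi^s$. By Hölder's inequality,
$$|\Psi(\sigma_1\cdots\sigma_h)_{ij}|\le Y^2\prod_{l=1}^h\|\mu_{\sigma_l}\|_{4/3}.\tag{9}$$

**Lemma 5.** *Let $X(t)=\xi(t)\xi'(t-h)\varphi(\mu(t-1),\dots,\mu(t-L))$, where $\xi,\xi'$ are coordinates of $y$ or $u$ and $0\le h\le L$. The average of $X$ over $T$ consecutive times has variance at most $\mathrm{poly}(\kappa,L)\|\varphi\|_4^2/T$.*

*Proof.* Hölder's inequality gives $\|X\|_2\le Y^2\|\varphi\|_4$. Truncating (7) after $m$ terms changes $X(t)$ by at most $2Y^2\|\varphi\|_4e^{-m/\kappa}$ in $L^2$. The truncated variable is independent of $X(t-j)$ when $j>L+m$. Thus, for $j>L$,
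$$|\operatorname{Cov}(X(t),X(t-j))|\le2Y^4\|\varphi\|_4^2e^{-(j-L-1)/\kappa}.$$
Summing the covariances proves the claim. ∎

By Chebyshev's inequality, any fixed polynomial-size list of such expectations, with polynomially bounded $L$ and $\|\varphi\|_4$, can be estimated to inverse-polynomial accuracy from a trajectory of polynomial length.

### A.2 Proof of Lemma 1

*Perturbation of (2).* Factor the Hankel matrix through a minimal realization $(\{A'_\sigma,G'_\sigma\},C')$. This gives $H_w=O'A'_wR'$ with $O'$ and $R'$ invertible. Hence (2) is a realization of $\Psi$, and $\bar A_w=H_\epsilon^{-1}H_w$ for every word $w$.

The original representation gives $H_w=OA_wR$, and
$$\sum_{|w|=h}|A_w|_F^2=E|A(\mu(h))\cdots A(\mu(1))|_F^2\le\kappa^3e^{-2h/\kappa}.$$
In particular $|O|,|R|\le\mathrm{poly}(\kappa)$. Put $\rho=e^{-1/\kappa}$. It follows that some $c=\mathrm{poly}(\kappa/\gamma)$ bounds $|\bar C|$ and $|\bar G_\sigma|$ and satisfies
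$$\Big(\sum_{|w|=h}|\bar A_w|_F^2\Big)^{1/2}\le c\rho^h,\qquad h\ge0.$$

We have $|H_\epsilon^{-1}|\le1/\gamma$. So errors of size $\eta/\mathrm{poly}(\kappa/\gamma)$ in the entries used by (2), with $\eta\le1$, change its output by at most $\eta$ in total Frobenius norm. Denote the perturbed state matrices by $\hat A_\sigma$.

The norm $(\sum_w|X_w|_F^2)^{1/2}$ of a family of matrices is submultiplicative under concatenation of words. Expanding in the number $j$ of perturbed factors gives
$$\Big(\sum_{|w|=h}|\hat A_w-\bar A_w|_F^2\Big)^{1/2}\le\sum_{j=1}^h\binom hjc^{j+1}\eta^j\rho^{h-j}=c\big((\rho+c\eta)^h-\rho^h\big).$$
If $c\eta\le(1-\rho)/2$, the perturbed model is mean-square stable, and the sum over $h$ is at most $2c^2\eta/(1-\rho)^2$. Consequently, entrywise accuracy $\varepsilon/\mathrm{poly}(\kappa/\gamma)$ in (2) yields a mean-square stable $\varepsilon$-model.

*Evaluation of (5).* We have $\sum_r|\Psi^d(r)|_F^2\le Y^2$. By the Cauchy–Schwarz inequality, inserting an $\varepsilon'$-model of $\Psi^d$ changes the series in (5) by at most $\varepsilon'(2Y+\varepsilon')$.

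For a stable model $(\{\hat A_\sigma,\hat B_\sigma\},\hat C,\hat D)$, the series is computed by solving the linear equation
$$\hat P=\sum_\sigma(\hat A_\sigma\hat P\hat A_\sigma^T+\hat B_\sigma\hat B_\sigma^T).$$
Its value is $\hat C\hat A_s(\hat A_\sigma\hat P\hat C^T+\hat B_\sigma\hat D^T)$ for $w=\sigma s$, and $\hat C\hat P\hat C^T+\hat D\hat D^T$ for $w=\epsilon$.

*Estimation of the entries.* If $\|\mu_\sigma\|_{4/3}=1$, then $|\mu_\sigma|=1$ almost surely. Hence there is a constant $c_0>0$ such that $\|\mu_\sigma\|_4\le\|\mu_\sigma\|_{4/3}^{-c_0}$ for all $\sigma$.

Each row and each column of $H_{\alpha,\beta}$ has norm at least $\gamma$, so it contains an entry of modulus at least $\gamma/\kappa$. By (9), the word $w$ of that entry satisfies $\|\mu_w\|_4\le(Y^2\kappa/\gamma)^{c_0}$. Its subwords satisfy the same bound, because $\|\mu_\sigma\|_4\ge1$.

Every word in (2) consists of at most two such subwords and one further letter. Lemma 5 therefore supplies all the required expectations. We first compute a sufficiently accurate model of $\Psi^d$, and then use (5) to compute the model of $\Psi^s$. ∎

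### A.3 Proof of Lemma 2

The argument is a facial reduction in the sense of Borwein and Wolkowicz (1981). Consider the linear space
$$\mathcal L=\{E[h(\mu)\mu\mu^T]:\ \deg h\le2,\ Eh(\mu)=0\}.$$

Let $V\subseteq\mathbb R^{n_\mu}$ be a subspace of dimension at least two. We claim that some element of $\mathcal L$ restricts to a nonzero positive semidefinite form on $V$.

Otherwise, separate the restrictions of $\mathcal L$ from the compact convex set of positive semidefinite forms of trace one. This gives a matrix $X\succeq0$ with range $V$ that is orthogonal to $\mathcal L$. Taking $h=\mu^TX\mu-\operatorname{tr}X$ shows that $\mu^TX\mu$ has variance zero. Then $G=(X/\operatorname{tr}X)^{1/2}$ satisfies $|G\mu|=1$. Since $G$ has rank at least two, $G\mu$ is not constant. This contradicts the hypothesis and proves the claim.

Every $M\in\mathcal L$ satisfies $e_1^TMe_1=0$. Repeated use of the claim therefore gives subspaces
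$$\mathbb R^{n_\mu}=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_J=\operatorname{span}(e_1)$$
and matrices $M_j=E[h_j\mu\mu^T]\in\mathcal L$, such that $M_j$ is positive semidefinite on $V_{j-1}$ with kernel $V_j$. Scale $M_j$ so that the nonzero eigenvalues of this restriction are at least one.

Let $\Pi_j$ be the orthogonal projection onto $V_j^\perp$, so that $\Pi_0=0$ and $\Pi_J=\Pi$. Put $c=1+3\max_j|M_j|$. Splitting $x$ along $V_{j-1}$ and its complement gives, for every $\lambda>0$,
$$|\Pi_jx|^2\le x^TM_jx+c|x||\Pi_{j-1}x|\le x^TM_jx+\frac\lambda2|x|^2+\frac{c^2}{2\lambda}|\Pi_{j-1}x|^2.$$
By induction, $\Pi_j\preceq\lambda I+Z_j(\lambda)$, where
$$Z_0=0,\qquad Z_j(\lambda)=M_j+\frac{c^2}{2\lambda}Z_{j-1}(\lambda^2/c^2).$$
Thus $Z_J(\lambda)$ is a combination of $M_1,\dots,M_J$ whose coefficients are monomials in $1/\lambda$. Let $h^{(\lambda)}$ be the same combination of $h_1,\dots,h_J$. For $m\ge1$, the polynomials $q_m=2^{-m}+h^{(2^{-m})}$ satisfy (3) with a sufficiently large $a$. So does $q_0=1$. ∎

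### A.4 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $U=U(w)$. By (9), $\theta\le Y^2\vartheta^{|U|}$, so $|U|\le d$.

By (7), the output is linear in each vector $\mu(t-j)$ separately, since $\mu_1=1$. Hence
$$y(t)=\sum_{c\in\Sigma^U}\eta_c\prod_{j\in U}\mu_{c_j}(t-j),$$
where the $\eta_c$ are square integrable functions of $u$, $v$ and the scheduling at the other times.

Let $c^*$ list the letters of $w$ at the lags in $U$. None of them equals $1$. The variable $\xi(t-|w|)$ in (8) does not involve $\mu(t-j)$ for $j\in U$. Therefore $\Psi(w)=E[\eta_{c^*}\xi(t-|w|)^T]$, which gives $\|\eta_{c^*}\|_2\ge\theta/Y$.

For $\mathbf m$ supported in $U$, independence gives
$$P(\mathbf m)=\sum_{c,c'}E[\eta_c^T\eta_{c'}]\prod_{j\in U}E[q_{m_j}\mu_{c_j}\mu_{c'_j}].$$
By (3), $\bigotimes_{j\in U}E[q_{m_j}\mu\mu^T]\succeq\bigotimes_{j\in U}\Pi$. Hence $P(\mathbf m)\ge E|\eta_{c^*}|^2\ge\tau$. ∎

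*Proof of Lemma 4.* We construct a probability distribution on sets of lags under which every set with a large score has a large probability.

Let $E_j$ denote integration over $\mu(t-j)$, and put
$$R_0=E\big[|y(t)|^2\,\big|\,\mu(t-1),\dots,\mu(t-\ell)\big].$$
Then $\|R_0\|_2\le Y^2$. Given $U$, define recursively for $j=1,\dots,\ell$
$$s_j=\frac{\|R_{j-1}-E_jR_{j-1}\|_2}{\|R_{j-1}\|_2}\in[0,1],\qquad R_j=E_j[q_{m_j}(\mu(t-j))R_{j-1}],$$
with $0/0=0$. Here $m_j=0$ if $j\notin U$. If $j\in U$, then $m_j$ is the largest nonnegative integer satisfying
$$2^{(a+1)m_j}s_j\le1\qquad\text{and}\qquad m_1+\dots+m_j\le b.\tag{10}$$
The resulting $\mathbf m$ is admissible in (4), and $R_\ell=P(\mathbf m)$.

For $j\notin U$, orthogonality gives $\|R_j\|_2=(1-s_j^2)^{1/2}\|R_{j-1}\|_2$. For $j\in U$, split $R_{j-1}$ into $E_jR_{j-1}$ and the remainder. By (3) and (10),
$$\|R_j\|_2\le(2^{-m_j}+2^{am_j}s_j)\|R_{j-1}\|_2\le2^{1-m_j}\|R_{j-1}\|_2.$$

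Now let $|U|\le d$ and $\Phi(U)\ge\tau/2$. Multiplying these bounds gives
$$2^{-\sum_jm_j}\prod_{j\notin U}(1-s_j^2)^{1/2}\ge\frac{\tau}{2^{d+1}Y^2}>2^{-b}.$$
Thus $\sum_jm_j<b$ and $\prod_{j\notin U}(1-s_j^2)\ge2^{-2b}$. The second constraint in (10) is therefore never tight. By maximality, $s_j>2^{-(a+1)(m_j+1)}$ for $j\in U$. Since $d\le b$,
$$\prod_{j\in U}s_j^2\prod_{j\notin U}(1-s_j^2)\ge2^{-2(a+1)(b+d)-2b}\ge2^{-(4a+6)b}.\tag{11}$$

The number $s_j$ depends only on $U\cap\{1,\dots,j-1\}$. Build a random set by visiting $j=1,\dots,\ell$ in order and including $j$ with probability $s_j^2$. The left-hand side of (11) is the probability of obtaining $U$. These probabilities sum to one, which proves the bound. ∎

### A.5 Proof of Theorem 1

Let $\mathcal G$ consist of the empty set and the sets counted in Lemma 4. This family is not random and has polynomial size. Consider the following expectations:

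- $P(\mathbf m)$, for every $\mathbf m$ admissible for a set of size at most $d$ that extends a member of $\mathcal G$ by one lag;
- the entries of $E[y(t)z_w^u(t)^T]$ and $E[y(t)z_w^y(t)^T]$ for $w=rs$ and $w=r\sigma s$. Here $r$ is a prefix and $s$ a suffix, possibly empty, of words of length at most $\ell$ with lag sets in $\mathcal G$.

Each member of $\mathcal G$ is the lag set of at most $(\ell+1)n_\mu^d$ such words, so this list has polynomial size. The scheduling weights in it have $L^4$ norm at most $2^{ab}$ or $\max_\sigma\|\mu_\sigma\|_4^{2d+1}$, and both bounds are polynomial.

By Lemma 5, with probability at least $1-\delta$, all these expectations are estimated to any prescribed inverse-polynomial accuracy. We work on this event, so the rest of the proof is deterministic.

*The search.* Take the errors in the scores to be at most $\tau/4$. By induction on the size, every kept set belongs to $\mathcal G$. The algorithm therefore uses only expectations from the list and does not abort. By monotonicity of $\Phi$, it keeps every $U$ with $|U|\le d$ and $\Phi(U)\ge\tau$.

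Let $(\alpha^*,\beta^*)$ be a selection of margin $\gamma(\Psi)$. Each of its rows and columns contains an entry of modulus at least $\theta$. By Lemma 3, the word of that entry is listed in step 2. So the candidate submatrix $H$ contains $H_{\alpha^*,\beta^*}$. It has rank $n=n(\Psi)$, and its nonzero singular values are at least $\gamma(\Psi)$.

*The selection.* Take the spectral error in estimating $H$ to be at most $\eta=\gamma/(50\kappa^2)$. Step 3 then finds $n$, and $|\tilde H-H|\le2\eta$. If $n\ge1$, the spanner property gives
$$\tilde H_{\alpha^*,\beta^*}=X\tilde H_{\alpha,\beta}X',\qquad |X|,|X'|\le2n.$$
Hence the margin of $(\alpha,\beta)$ is at least
$$\frac{\gamma(\Psi)-2\eta}{4n^2}-2\eta\ge\frac{\gamma(\Psi)}{5n^2}.$$

*The models.* The perturbation bound in A.2 gives a model of $\Psi^d$ of any prescribed inverse-polynomial accuracy. By the bound on (5) in A.2, the required values of $\Psi^s$ are then known to any prescribed inverse-polynomial accuracy. The same argument thus applies to $\Psi^s$. ∎

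### A.6 A reduction from noisy parity

From now on $k$ is large. A quantity is *negligible*, written $\mathrm{negl}$, if its modulus is at most $2^{-ck}$ for some constant $c>0$.

Let $L=\mathrm{poly}(k)$. *Window $t$* is $(\mu(t+1),\dots,\mu(t+L))$. We use families of real functions $F_S$ of a window, indexed by $S\subseteq\{1,\dots,k\}$, with three properties.

**(H1)** $F_S=M_L(\mu(t+L))\cdots M_1(\mu(t+1))$, where the $M_j$ are matrices of polynomial size, linear in $\mu$. Every product of consecutive factors has $L^8$ norm at most $\mathrm{poly}(k)$.

**(H2)** $E[\min(F_S^2,1)]\ge\varepsilon_0^2$, where $\varepsilon_0=1/\mathrm{poly}(k)$. There are efficiently computable involutions $\pi_1,\dots,\pi_k$ of the window, independent of $S$ and preserving its law, such that $F_S\circ\pi_i=-F_S$ for $i\in S$ and $F_S\circ\pi_i=F_S$ otherwise.

**(H3)** For each $T=\mathrm{poly}(k)$ there is a polynomial-time procedure, not using $S$, with the following property. From independent uniform $x^1,\dots,x^T\in\{\pm1\}^k$, it produces an i.i.d. sequence with law $\nu$ and numbers $W_t$ with $|W_t|\le k^{-2}$. Outside an event of negligible probability,
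$$F_S(\text{window }t)=W_t\chi_S(x^t)+\mathrm{negl},\qquad t=1,\dots,T.$$

With independent standard Gaussian $u$ and $v$, consider the system
$$y(t+L+1)=F_S(\text{window }t)\,u(t+1)+v(t+L+1).\tag{12}$$

**Lemma 6.** *Under (H1)–(H3), the systems (12) belong to $\mathcal C(\kappa)$ with $\kappa=\mathrm{poly}(k)$, and $n(\Psi^s)=0$. Suppose that an algorithm finds an $(\varepsilon_0/4)$-model of $\Psi^d$ in time $\mathrm{poly}(k)$ with probability $2/3$, for every $S$ in some collection. Then every $S$ in that collection can be recovered from noisy parity samples in polynomial time with probability at least $1/2$.*

*Proof.* Realize (12) by
$$x_1(t+1)=M_1(\mu(t))u(t),\qquad x_j(t+1)=M_j(\mu(t))x_{j-1}(t)\quad(2\le j\le L),\qquad y=x_L+v.$$
A product of $h$ state matrices vanishes for $h\ge L$. Otherwise it has at most $L$ nonzero blocks, each bounded by (H1). This gives membership in $\mathcal C(\mathrm{poly}(k))$. Since $y^s=v$, we have $n(\Psi^s)=0$.

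*Simulating the trajectory.* Given samples $(x^t,\lambda_t)$, apply (H3) and draw $u$ independently. Put $a_t=W_tu(t+1)$. Except with negligible probability, all $|a_t|\le1/k$.

We turn label noise into Gaussian noise in the manner of the rejection kernels of Brennan et al. (2018). Let $\bar p_t$ be the density of the equal mixture of $\mathcal N(a_t,1)$ and $\mathcal N(-a_t,1)$. Write $\operatorname{clip}$ for truncation to $[-1,1]$. Draw $Z$ from $\bar p_t$. Output $Z$ with probability
$$\tfrac12\big(1+\lambda_t\operatorname{clip}(2\tanh(a_tZ))\big),$$
and output $-Z$ otherwise.

Condition on all $x^t$, $\mu$, $W_t$ and $u$. The label errors remain independent, and $\lambda_t$ has mean $\chi_S(x^t)/2$. The outputs are therefore independent, with densities
$$\bar p_t(z)\big(1+\tfrac12\chi_S(x^t)\operatorname{clip}(2\tanh(a_tz))\big).$$
For $|z|\le k/2$ there is no clipping, and this is exactly the density of $\mathcal N(a_t\chi_S(x^t),1)$. By (H3), the simulated trajectory is within negligible total variation distance of a trajectory of (12).

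*Recovering $S$.* Run the algorithm on this trajectory. Put $\hat F=\sum_{|w|=L}\hat\Psi(w)\mu_w$. This function is evaluated by multiplying the matrices of the returned model. If the algorithm succeeds, orthonormality gives $\|\hat F-F_S\|_2\le\varepsilon_0/4$.

Let $f=\operatorname{clip}F_S$ and $\hat f=\operatorname{clip}\hat F$. Then $\|f\|_2\ge\varepsilon_0$ and $\|\hat f-f\|_2\le\varepsilon_0/4$. Split $\hat f$ into its even and odd parts under $\pi_i$. The part with the same parity as $f$ has norm at least $3\varepsilon_0/4$. The other has norm at most $\varepsilon_0/4$.

Hence $E[\hat f\cdot(\hat f\circ\pi_i)]$ has modulus at least $\varepsilon_0^2/2$, and it is negative exactly when $i\in S$. Polynomially many fresh windows determine these $k$ signs with negligible error probability. ∎

The reductions need only polynomially many digits. Rounding changes the simulated densities negligibly, and the threshold tests below have inverse-polynomial slack.

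### A.7 Proofs of Theorem 2 and Corollary 1

*Construction.* Normalize the two-valued combination as $\zeta=\sum_{\sigma\ge2}c_\sigma\mu_\sigma$ with $E\zeta^2=1$. We may assume $c_2\ne0$. Call its larger value *high* and its smaller value *low*, and let $p$ be the probability of high. Choose $m=O(\log k)$ with $(1-2p(1-p))^m\le1/k$.

On a block of $m$ consecutive pairs of values, let $g$ be the extractor of von Neumann (1951). It equals $1$ if the first unequal pair is (high, low), $-1$ if that pair is (low, high), and $0$ if there is no unequal pair. Exchanging the two members of every pair negates $g$. If $\zeta_1$ is the first value in the block, then
$$E|g|\ge1-1/k,\qquad E[g\zeta_1]=\sqrt{p(1-p)}.\tag{13}$$

A window consists of a marker block of length $4m+1$, then $k$ data blocks of length $2m$, then an end block of length one. Define $F_S$ as $k^{-2}$ times the product of the following block functions:

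- the indicator that the marker consists of $4m$ high values followed by a low one;
- on data block $i$, the function $g$ if $i\in S$ and $|g|$ otherwise;
- the indicator that the end block is low.

*Properties (H1) and (H2).* The function $F_S$ is computed by a deterministic automaton with boundedly many states at each position. Its transition matrices are functions of the two-valued variable $\zeta$, so they are linear in $\mu$. Their products have bounded norm. This proves (H1).

Call a window *valid* if $F_\emptyset\ne0$ on it. This has probability at least $p^{4m}(1-p)^2(1-1/k)^k\ge1/\mathrm{poly}(k)$, and then $|F_S|=k^{-2}$. Let $\pi_i$ exchange the scheduling vectors within every pair of data block $i$. This proves (H2).

*Property (H3).* Two valid windows cannot overlap. Indeed, suppose that the later one starts inside the earlier one. Its initial run of $4m$ high values must avoid the low values that end the earlier marker and the earlier window. The run thus lies inside the earlier data blocks and covers one of them. On that block $g=0$, a contradiction.

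Draw an i.i.d. sequence. In each valid window $t$, apply $\pi_i$ whenever $g$ on data block $i$ differs from $x_i^t$. Valid windows stay valid. A window overlapping a valid one is invalid before and after, and all other windows are untouched. So the set of valid windows is unchanged.

The decisions to apply $\pi_i$ are fair coins independent of the original sequence. For fixed coins, the operation preserves the law on each event that specifies the set of valid windows. The new sequence is therefore i.i.d. with law $\nu$. Property (H3) holds exactly, with $W_t=F_\emptyset(\text{window }t)$.

*A selection with large margin.* Let $|S|\le\log_2k$. The function $\Psi^d$ is supported on words of length $L$. Up to zero rows and columns, its Hankel matrix is a direct sum of $L$ matrices, one for each cut after a position $1,\dots,L$ of the window.

Fix a cut, and let $\varphi$ be the function of the block containing that position. Arrange the values of $\varphi$ in a matrix $Q$, indexed by the configurations of the block on the two sides of the cut. Since $F_S$ is a product over blocks, the Hankel summand has the same rank $\varrho$ as $Q$.

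The matrix $Q$ has entries in $\{0,\pm1\}$ and at most six distinct rows. Thus $\varrho\le6$. A nonsingular integer submatrix of order $\varrho$ shows that the $\varrho$-th singular value of $Q$ is at least $6^{-5}$.

Pass from values to coefficients in the orthonormal basis of monomials in $\zeta$. On each side, this multiplies $Q$ by an orthogonal matrix and by the diagonal matrix of square roots of configuration probabilities. The coefficient matrix thus has size $2^{O(m)}$, entries bounded by one, and $\varrho$-th singular value at least $2^{-O(m)}$. By the Cauchy–Binet formula, one of its $\varrho\times\varrho$ submatrices has determinant of modulus at least $2^{-O(m)}$. The smallest singular value of this submatrix is also at least $2^{-O(m)}$.

On every other data block with index in $S$, fix the monomial $\zeta_1$. On all remaining blocks, fix the constant monomial. By (13), the resulting submatrix of coefficients of $F_S$ is the previous submatrix times a scalar of size at least
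$$k^{-2}\,2^{-O(m)}(1-1/k)^k\,(p(1-p))^{|S|/2}\ge1/\mathrm{poly}(k).$$

Finally, represent each factor $\zeta$ by the letter $2$. This multiplies the coefficient by $E[\zeta\mu_2]=c_2$ for each such factor. There are $O(\log k)$ of them, so rows and columns are rescaled by factors of modulus at least $1/\mathrm{poly}(k)$.

The union over all cuts is a selection of margin at least $1/\mathrm{poly}(k)$. Its words have length at most $L\le n(\Psi^d)$, so it is also a selection in the sense of Mejari and Petreczky (2019).

*Conclusion.* We may take $\kappa$, $1/\gamma$ and $1/\varepsilon$ polynomial in $k$. By Lemma 6, a polynomial-time solution of Problem 2 contradicts Assumption 2(b). By Lemma 1, applied to a further stretch of the trajectory, a polynomial-time solution of Problem 1 would give one of Problem 2.

Suppose now that $n_\mu=2$ and that $\zeta=\mu_2$ is a uniform sign. Replace $g$ by $g'=\zeta_1|g|$, and let $\pi_i$ negate $\zeta$ throughout data block $i$. This preserves $|g|$ and negates $g'$, so (H1)–(H3) hold as before. The matrices $Q$ still have at most six distinct rows. Now $c_2=1$ and $E[g'\zeta_1]\ge1-1/k$. The margin is therefore at least $1/\mathrm{poly}(k)$ for *every* $S$, and Assumption 2(a) suffices. ∎

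*Proof of Corollary 1.* If one variable is two-valued, apply Theorem 2. Otherwise, let $h$ be the sum of the functions (6) for $\mu_2,\dots,\mu_{n_\mu}$. Independence gives $Eh=0$ and $E[h\mu\mu^T]=\Pi$. If $|G\mu|=1$ almost surely, then
$$0=E[h|G\mu|^2]=|G\Pi|_F^2,$$
so $G\mu$ is constant. Thus $\nu$ is not ellipsoidal, and Theorem 1 applies. Its proof tolerates inverse-polynomial errors in all computed quantities, so finite precision suffices. ∎

### A.8 Proof of Theorem 3

For a general law, indicator functions are no longer affine. We first construct a substitute, which follows a smooth function of a long sum. Its error is negligible wherever that function is locally constant.

Let $0<\rho\le1$ with $1/\rho\le\mathrm{poly}(k)$. Put $\Lambda=2(k+4)/\rho$ and $R=8k\Lambda$. Let $N=N(\rho)$ be the smallest even integer with $N\ge4(kR)^6$.

Let $\phi$ be the convolution of $k+4$ uniform densities on centred intervals of length $\rho/(k+4)$. It is even and supported in $[-\rho/2,\rho/2]$. Each factor has total variation $\Lambda$, so $\int|\phi^{(l)}|\le\Lambda^l$ for $l\le k+2$.

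For $f:\mathbb R\to[-1,1]$ vanishing outside $[-2k,2k]$, put $\psi_f=\phi*f$. On $[-\pi k,\pi k]$, write
$$\psi_f(z)=\sum_{\omega\in\mathbb Z/k}c_\omega e^{i\omega z}.$$
Then $|\psi_f^{(l)}|\le\Lambda^l$ for $l\le k+2$, and $|c_\omega|\le\min\{1,(\Lambda/|\omega|)^{k+2}\}$. Define
$$G_f(\xi_1,\dots,\xi_N)=\sum_{|\omega|\le2\Lambda}c_\omega\prod_{j=1}^N\lambda_\omega(\xi_j),\qquad \lambda_\omega(z)=e^{-\omega^2/(2N)}\Big(1+\frac{i\omega z}{\sqrt N}\Big).\tag{14}$$
The sum has $J=\mathrm{poly}(k)$ terms. The function $G_f$ is real, symmetric in its arguments, and affine in each of them. Under $\xi\mapsto-\xi$, it is even if $f$ is even and odd if $f$ is odd.

**Lemma 7.** *Let the $\xi_j$ be independent, each distributed as $\mu_2$ or as $-\mu_2$, and put $Z=N^{-1/2}\sum_j\xi_j$.*

1. *Outside an event of negligible probability that does not depend on $f$, we have $|\xi_j|\le k$ for all $j$, $|Z|\le k$, and*
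$$G_f=\sum_{l<k}b_l\psi_f^{(l)}(Z)+\mathrm{negl},\qquad |G_f-\psi_f(Z)|\le1/k.\tag{15}$$
*The numbers $b_l$ depend on $\xi$ but not on $f$, and $b_0=1$.*
2. *For $|\omega|\le2\Lambda$, the product of the $\lambda_\omega(\xi_j)$ over any set of indices has $L^{16}$ norm at most $2$. Moreover $\|G_f\|_8\le1+2/k$.*

*Proof.* Put $V=N^{-1}\sum_j\xi_j^2$. By sub-Gaussian tail bounds and Bernstein's inequality, outside an event of negligible probability,
$$\max_j|\xi_j|\le k,\qquad |Z|\le k,\qquad |V-1|\le k/\sqrt N.$$

Consider the entire function $\Theta(\omega)=e^{-i\omega Z}\prod_j\lambda_\omega(\xi_j)$. For $|z|\le1/2$ we have $|\log(1+z)-z+z^2/2|\le|z|^3$. Hence, for complex $|\omega|\le R$,
$$|\log\Theta(\omega)|\le\frac{R^2|V-1|}{2}+\frac{(kR)^3}{\sqrt N}\le1.$$
By Cauchy's estimate, $\Theta(\omega)=\sum_lb_l(i\omega)^l$ with $b_0=1$ and $|b_l|\le eR^{-l}$.

Now $G_f=\sum_{|\omega|\le2\Lambda}c_\omega e^{i\omega Z}\Theta(\omega)$. Dropping the terms with $l\ge k$ costs at most $2eJ4^{-k}$. Adding the frequencies $|\omega|>2\Lambda$ to the remaining terms costs at most
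$$ek\sum_{|\omega|>2\Lambda}\Big(\frac\Lambda{|\omega|}\Big)^{k+2}\Big(\frac{|\omega|}{2\Lambda}\Big)^k=ek2^{-k}\sum_{|\omega|>2\Lambda}\frac{\Lambda^2}{\omega^2}=\mathrm{negl}.$$
This proves the first relation in (15). The second follows from
$$\sum_{l\ge1}|b_l|\Lambda^l\le\frac{e}{8k-1}\le\frac1{2k}.$$

For part 2, use $E\xi_j^2=1$ and $\omega^2\le N$ to get
$$E|\lambda_\omega(\xi_j)|^{16}=e^{-8\omega^2/N}E(1+\omega^2\xi_j^2/N)^8\le\exp\big(O(\omega^4/N^2)\big).$$
Since $\Lambda^4/N\to0$, the bound on products follows, and so $\|G_f\|_{16}\le2J$. On the event of part 1, $|G_f|\le1+1/k$. By Hölder's inequality, the complementary event contributes a negligible amount to $\|G_f\|_8$. ∎

*Construction.* For an integer $m\ge1$, the numbers
$$a_j^{(m)}=j+2mj^2,\qquad 1\le j\le m,$$
are increasing and lie in $[1,3m^3]$. They form a Sidon set, as in Erdős and Turán (1941). Indeed, a nonzero difference $a_i^{(m)}-a_j^{(m)}$ determines $i-j$ by reduction modulo $2m$, and then it determines $i+j$. So two distinct translates of this set share at most one point.

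Choose, in this order,
$$\rho_1=k^{-2},\quad N_1=N(\rho_1),\quad \Delta=3(kN_1)^3,\quad \rho_0=\frac1{k\Delta},\quad N_0=N(\rho_0),\quad L=3N_0^3+2\Delta.$$
Window $t$ reads $\mu_2$ at two groups of instants.

- Its *gate instants* are $t+a_j^{(N_0)}$ for $1\le j\le N_0$. Let $Z_0$ be the normalized sum of the values there. Let $G_0$ be (14) for these values, with $\rho=\rho_0$ and $f=\mathbf 1_{[-\rho_0,\rho_0]}$.
- Its *data instants* are $t+3N_0^3+\Delta+a_j^{(kN_1)}$ for $1\le j\le kN_1$. Divide them into $k$ consecutive blocks of size $N_1$, and divide each block into consecutive pairs. In block $i$, take the values with alternating signs as the $\xi_j$, and let $Z_i$ be their normalized sum. Let $G_i^\pm$ be (14) for these $\xi_j$, with $\rho=\rho_1$ and
$$f_+(z)=\mathbf 1_{\{3\rho_1\le|z|\le2k\}},\qquad f_-(z)=\operatorname{sign}(z)f_+(z).$$

Define
$$F_S=k^{-3}\,G_0\prod_{i\in S}G_i^-\prod_{i\notin S}G_i^+.$$

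Call a window *active* if $|Z_0|\le2\rho_0$. Outside an event of negligible probability, (15) gives the following for all of polynomially many windows.

(i) Every factor $G_0,G_i^\pm$ has modulus at most $1+1/k$.

(ii) If the window is not active, then $G_0=\mathrm{negl}$.

(iii) If $|Z_i|\le2\rho_1$, then $G_i^+$ and $G_i^-$ are negligible. Otherwise $G_i^-=\operatorname{sign}(Z_i)G_i^++\mathrm{negl}$.

For (iii), note that $\psi_{f_\pm}$ vanish on a neighbourhood of $[-2\rho_1,2\rho_1]$, and that $\psi_{f_-}^{(l)}(z)=\operatorname{sign}(z)\psi_{f_+}^{(l)}(z)$ for all $l<k$.

*Property (H1).* Each function (14) is a product of a row $(c_\omega)$, diagonal matrices $\operatorname{diag}_\omega\lambda_\omega(\xi_j)$, and a column of ones. Insert identity matrices at the unused instants, and represent complex numbers by pairs of reals. The $k+1$ functions in $F_S$ occupy disjoint consecutive time intervals, so these products can be concatenated.

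A product of consecutive matrices contains at most $k+1$ complete functions and at most two incomplete ones, and these are independent. By Lemma 7, a complete one has $L^8$ norm at most $1+2/k$. An incomplete one has polynomial $L^8$ norm. This proves (H1).

*Property (H2).* Let $\pi_i$ exchange the scheduling vectors within every pair of block $i$. This negates the $\xi_j$ of the block, up to their order. So it fixes $G_i^+$ and negates $G_i^-$.

By the Berry–Esseen theorem,
$$\Pr(|Z_0|\le\rho_0/2)\ge\rho_0/4,\qquad \Pr(|Z_i|<4\rho_1)=O(k^{-2})\quad(i\ge1).$$
These variables are independent. So, with probability at least $\rho_0/8$, all $k+1$ smoothed functions have modulus one and (15) holds. In that case $|F_S|\ge k^{-3}(1-1/k)^{k+1}$. This proves (H2).

*Active windows are sparse.* Fix $k$ distinct windows in an i.i.d. sequence. Condition on the values at all instants shared by two of their gates. By the Sidon property, each gate retains at least $N_0-k$ private instants.

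The $k$ activity events are now independent. By the Berry–Esseen theorem, each has probability at most
$$\frac{4\rho_0}{\sqrt{2\pi}}(1+o(1))+O(N_0^{-1/2})\le2\rho_0.$$
A given range of $2\Delta+1$ consecutive windows thus contains $k$ active ones with probability at most $(3\Delta)^k(2\rho_0)^k=(6/k)^k$. This is negligible.

*Property (H3).* Start with an i.i.d. sequence, and process the windows $t=1,\dots,T$ in order. Do nothing if window $t$ is inactive in the current sequence.

If it is active, call one of its pairs *free* if neither instant of the pair is a data instant of another active window among $1,\dots,T$. Let $Z_i^{\mathrm{fr}}$ be the contribution of the free pairs to $Z_i$, and put $\operatorname{sign}(0)=1$. For every $i$ with $\operatorname{sign}(Z_i^{\mathrm{fr}})\ne x_i^t$, exchange the scheduling vectors within all free pairs of block $i$. Afterwards $x_i^tZ_i^{\mathrm{fr}}\ge0$ for all $i$.

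Only windows $t'$ with $|t'-t|<\Delta$ can share a data instant with window $t$. All their gate instants precede the first data instant of $t$. Their activity is therefore unchanged by step $t$ and by all later steps. In particular, if window $t$ is active, later steps never touch its data instants.

The free pairs at step $t$ are determined by the values before its first data instant. The decisions to exchange are fair coins independent of the current sequence, because $x^t$ is fresh. Given those earlier values and the coins, the step applies a fixed permutation to later i.i.d. vectors. By induction, the final sequence is i.i.d. with law $\nu$.

Consequently, except with negligible probability, the final sequence satisfies (i)–(iii), the sparsity bound, and $|\mu_2|\le k$ at all instants used. An active window then shares data instants with fewer than $k$ other active windows, and it shares at most one instant with each. So at most $k$ of its pairs are not free, and
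$$|Z_i-Z_i^{\mathrm{fr}}|\le2k^2/\sqrt{N_1}\le\rho_1.$$
Hence $\operatorname{sign}(Z_i)=x_i^t$ whenever $|Z_i|>2\rho_1$. In both cases of (iii) we obtain $G_i^-=x_i^tG_i^++\mathrm{negl}$. By (i),
$$F_S(\text{window }t)=F_\emptyset(\text{window }t)\,\chi_S(x^t)+\mathrm{negl}.$$
For an inactive window, both sides are negligible by (i) and (ii).

Let $W_t$ be $F_\emptyset(\text{window }t)$, truncated to $[-k^{-2},k^{-2}]$. It is computed without knowing $S$, and by (i) the truncation has no effect outside the negligible event. This proves (H3).

The parameters $\kappa$ and $1/\varepsilon_0$ are polynomial in $k$. By Lemma 6, an algorithm as in Theorem 3 would recover every $S$ in polynomial time, contradicting Assumption 2(a). ∎
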